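# Phase Retrieval at Constant Signal-to-Noise Ratio in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a random signal on $\mathbb Z^d$ from its autocorrelation when the noise is a fixed fraction of the data. No mask, reference or dominant entry is available. For $d\ge3$ we prove that any prescribed accuracy can be reached in nearly linear time, at a positive noise level that does not depend on the size of the image. The signal may be sparse or dense. If it has $N^\theta$ scatterers among $N$ pixels, for any $\theta<1$, its support is recovered exactly. For $\theta>1/2$ this holds although the noise on each autocorrelation entry is polynomially larger than the contribution of a pair of scatterers. We also prove that the general result is false when $d=2$, for every estimator and every positive noise level. The algorithm reads the phase vortices of the Fourier transform from small patches of intensity, treats them as an error-correcting code, and integrates them.

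## I. Introduction

In *phase retrieval* one seeks a signal $x:\mathbb Z^d\to\mathbb C$ from the modulus of its Fourier transform, or equivalently from its autocorrelation
$$a_u=\sum_v x_{v+u}\bar x_v .$$
The data do not change under translation, multiplication by a unimodular constant, or conjugate reflection. For $d\ge2$ these *trivial ambiguities* are generically the only ones [3].

Diffraction data are noisy, so uniqueness alone is not enough. One wants to know whether a fixed signal-to-noise ratio suffices as the image grows. Elser and Eisebitt [4] predicted a noise threshold from an information-theoretic argument and simulations. On the other hand, Barnett et al. [5] showed that the problem can be severely ill-conditioned. We know of no earlier proof, even by an inefficient estimator, that such a threshold exists for dense random objects with no mask or reference.

### A. The combinatorial approach

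For sparse signals, Jaganathan, Oymak and Hassibi [2] recover the support of $x$ from the support of $a$. Novikov and White [1] use convex geometry in $d\ge2$ to do this in nearly linear time for a Gaussian cloud of scatterers. With $N^\theta$ scatterers among $N$ pixels, both guarantees require $\theta<1/2$ without noise and $\theta<1/4$ with noise. The tolerable noise for $\theta\ge1/4$ is left open in [1].

These methods must detect individual differences of support points. For $\theta>1/2$ and constant relative noise, each entry of $a$ carries noise of size $N^{\theta-1/2+o(1)}$, which hides any single difference. A different use of the dimension is needed.

### B. Related work

Zhang and Zhang [6] recently proved quantitative stability for periodic signals with $O(\sqrt N)$ nonzero entries, and generic local stability up to $N^{1-\varepsilon}$.

Several of our ingredients have precedents.

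- Separating the complex zero sheet of a transform from its conjugate is due to Lane, Fright and Bates [7]. Our connectivity lemma adapts the Morse-theoretic proof of the Lefschetz theorem, as used by Donaldson [8].
- Local reconstruction followed by synchronization appears in [9] for designed measurements. Synchronization on grids with independent errors is studied in [10], [11]. Our errors are dependent and may be biased, so those results do not apply.
- The multiscale repair step follows [12], [13].
- The splitting of a phase into vortices and spin waves comes from [14], and our lower bound is a Mermin–Wagner argument [15].

### C. Our contribution and organization of paper

Theorem 1 gives recovery at constant noise for $d\ge3$. Theorem 2 makes support recovery exact for every $\theta<1$, in a class of models that includes the one in [1]. Theorem 3 shows that the dimension in Theorem 1 is sharp.

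The algorithm uses finite tables that are independent of the image size and are obtained by compactness. We therefore prove that the noise threshold is positive, but we do not compute it, and we make no claim of practicality.

Section II describes the algorithm. Section III states the theorems and the main lemmas. The proofs are in the appendix.

## II. Algorithm

### A. Notation and setting

The integer $w\to\infty$ is the width of the object in pixels, and $N=w^d$. The signal vanishes outside a window $\mathcal W=[-n,n]^d\cap\mathbb Z^d$ and has energy about $s$. On the $M$ lags of $\mathcal W-\mathcal W$ we observe
$$y=a+e,\qquad e_u\ \text{i.i.d. circular complex Gaussian},\qquad \mathbb E\|e\|_2^2=\sigma^2s^2 .$$
In our model $\|a\|_2\asymp s$, so $\sigma$ is the relative noise level. We replace $y$ by its Hermitian part and put
$$f(z)=s^{-1/2}\sum_v x_ve^{iz\cdot v/w},\qquad I(\xi)=s^{-1}\sum_u y_ue^{i\xi\cdot u/w}.$$
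For real $\xi$, the intensity $I$ equals $|f|^2$ plus stationary Gaussian noise of variance at most $\sigma^2$.

Fix a large integer $K$, and let $\ell=Kw$ and $h=2\pi/K$. The *sites* are the points $j\in\Lambda=(\mathbb Z/\ell)^d$, with the sup-distance, and site $j$ has frequency $\xi_j=hj$. For a field $F$ on $\Lambda$ write
$$\hat F(q)=\ell^{-d}\sum_jF_je^{-2\pi iq\cdot j/\ell}.$$
Then $\sqrt s\,\hat f(q)=\sum_{v\equiv q}x_v$ is the signal folded modulo $\ell$.

We use forms on the cubical complex of $\Lambda$, with coboundary $D$ and Laplacian $\Delta=DD^*+D^*D$. The inverse $\Delta^{-1}$ is zero on constants. We write $[z]^{+1}=z$ and $[z]^{-1}=\bar z$. The constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one.

### B. Labelling step

The winding numbers $m_{j,ab}$ of $f$ around the squares of $\Lambda$ form a closed integer 2-form, the *vortex form*. A small patch of intensity determines these numbers only up to a common sign, because $\bar f$ has the same modulus as $f$.

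We therefore define a local orientation $o_j=\pm1$ that changes sign under conjugation, and use the *labels*
$$\tau_{j,a}=o_jo_{j+e_a},\qquad \mu_{j,ab}=o_jm_{j,ab}.$$
The algorithm adds a small i.i.d. Gaussian dither $\zeta^I$ to $I$ on a fine grid. It then reads an *observed label* at each site from a fixed table of nearby values. The table is constructed in Appendix B.

### C. Repair step

A *configuration* assigns labels $(\tau,\mu)$ to all sites. A site $j$ is a *defect* unless there are signs $\omega$ on the cube $j+\{0,1\}^d$ such that

- $\tau_{i,a}=\omega_i\omega_{i+e_a}$ on the edges of the cube, and
- $\omega_i\mu_{i,ab}$ is closed on the cube.

We abbreviate these conditions as "$\tau=\omega\omega$" and "$\omega\mu$ is closed".

Let $t_k=100^kt_0$ and $k_*=\lfloor\log_2\ln^2N\rfloor$. For $k=0,\dots,k_*-1$, find every set of defects that has diameter at most $5t_k$ and has no other defect within distance $20t_k$. Let $Q$ and $Q'$ be the cubes of radii $5t_k$ and $6t_k$ about its lexicographically first site. Repair it as follows, or do nothing if this is impossible.

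1. Find signs $\omega$ on $Q'\setminus Q$ with $\tau=\omega\omega$ there, equal to $1$ at a fixed corner. Extend them by $1$ to $Q$, and reset $\tau=\omega\omega$ throughout $Q'$.
2. Add to $\omega\mu$ an integer 2-form, supported within distance 2 of $Q$, that makes it closed on $Q'$.

The second operation uses the discrete Poincaré lemma. In a cube, a compactly supported closed integer form of degree less than $d$ has a compactly supported integer primitive. In any degree, when such a primitive exists, iterated partial sums give one by a fixed linear formula whose norm is polynomial in the side length.

### D. Phase and refinement steps

From the repaired configuration, find global signs $\hat\omega$ with $\tau=\hat\omega\hat\omega$. Then find a unimodular field $\hat\Theta$ with
$$\hat\Theta_{j+e_a}/\hat\Theta_j=\exp i\big(2\pi (D^*\Delta^{-1}\hat\omega\mu)_{j,a}+H_a\big),\tag{1}$$
choosing the constants $H_a$ so that $\hat\Theta$ is periodic. Estimate $f(\xi_j)$ by
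$$\tilde f_j=[\Xi_j]^{\hat\omega_j}\,\hat\Theta_j .$$
Here $\Xi_j$ is a trigonometric polynomial in finitely many values $I(\xi_j+\gamma)$. It is selected from a fixed finite list by the observed labels near $j$ (Appendix F).

Compute $\sqrt s\,\hat{\tilde f}$ and find the cyclic cube of radius $\ell/10$ that carries the most energy. Unfold onto the fundamental domain centred at that cube. The result is $\tilde x$.

For sparse signals with nonzero moduli in $[a_-,a_+]$ we add a refinement. Let $\mathcal T(z)$ be $z$ times a smooth function of $|z|$, such that $\mathcal T$ is bounded and Lipschitz, vanishes for $|z|\le a_-/2$, and is the identity for $a_-\le|z|\le a_+$. Let $y'$ be $y$ with the zero lag deleted. Put
$$\tilde r^0=\mathcal T(\tilde x),\qquad \tilde r^{i+1}=\mathrm{Hard}(y'*\tilde r^i/s),\tag{2}$$
where $\mathrm{Hard}$ deletes the entries of modulus below $a_-/2$. After a bounded number of rounds, rescale to norm $\sqrt s$.

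### E. Time complexity

The repair step acts on cubes of polylogarithmic side. The other steps are local computations and a bounded number of FFTs. The total is $N(\ln N)^{O(1)}$ arithmetic operations.

## III. Theoretical Results

### A. Probabilistic setting

Let $\rho$ be a log-concave probability density on $\mathbb R^d$ with mean zero and $\rho(p)\le Ce^{-c|p|^2}$. Assume that $n=o(w\ln w)$, and that either $n/w\to\infty$ or $[-n,n]^d\supseteq w\operatorname{supp}\rho$. For some fixed $\alpha>0$, assume:

- **(A1)** The $x_v$, $v\in\mathcal W$, are independent, and each has a rotation-invariant law.
- **(A2)** $\mathbb E|x_v|^2=(1+o(1))\,sN^{-1}\rho(v/w)$, uniformly on $\mathcal W$.
- **(A3)** $|x_v|^2\le sN^{-\alpha}$.

This covers bounded i.i.d. entries with uniform phases in a cube or a ball, dense or sparse. It also covers the discretized Gaussian point process of [1] for every $\theta<1$, with the window and the random phases used in the noise experiments there.

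Let $\operatorname{dist}(\tilde x,x)$ be the $\ell^2$ distance modulo the trivial ambiguities. The algorithm knows $\rho$, $w$ and $s$.

### B. Main results

**Theorem 1.** *Let $d\ge3$ and assume (A1)–(A3). For every $\varepsilon>0$ there are $\sigma_0>0$ and a choice of tables, both independent of $w$, such that for $\sigma\le\sigma_0$, w.h.p.*
$$\operatorname{dist}(\tilde x,x)\le\varepsilon\|x\|_2 .$$

**Theorem 2.** *Suppose in addition that $|x_v|\in\{0\}\cup[a_-,a_+]$ for fixed $0<a_-\le a_+$, and that $s=N^{\theta+o(1)}$ with $0<\theta<1$. There is $\sigma_0>0$, independent of $w$, such that for $\sigma\le\sigma_0$ the following holds w.h.p. Up to a trivial ambiguity, the refined output has exactly the support of $x$ and differs from $x$ by $o(1)$ in every entry.*

**Theorem 3.** *Let $d=2$, $n=w$, $s=N$, and $\rho(p)=\cos^2(\pi p_1/2)\cos^2(\pi p_2/2)$ on $[-1,1]^2$. Let the $x_v$ be independent circular Gaussians of variance $\rho(v/w)$. There is $\varepsilon_0>0$ such that, for every fixed $\sigma>0$, no estimator achieves $\operatorname{dist}(\tilde x,x)\le\varepsilon_0\|x\|_2$ w.h.p.*

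Truncating these Gaussians at $\ln N$ standard deviations gives (A1)–(A3) and w.h.p. changes nothing. Hence Theorem 1 is false for $d=2$.

We now state the lemmas behind Theorem 1. The first says that the modulus determines the zero set locally. Put
$$\varsigma(\eta)^2=\int e^{-2\eta\cdot p}\rho(p)\,dp,\qquad g^*(z)=\overline{g(\bar z)}.$$
Let $\mathbb B_R$ be the ball of radius $R$ in $\mathbb C^d$, and let $R_0=R^{1/3}$. Let $\mathcal G_R$ be the compact class of holomorphic functions $g$ on $\mathbb B_{R+2}$ satisfying
$$|g|\le R^{\kappa}\varsigma(\operatorname{Im}z)\ \text{ on }\mathbb B_{R+2},\qquad |g|+|\nabla g|\ge R^{-\kappa'}\varsigma(\operatorname{Im}z)\ \text{ on }\bar{\mathbb B}_R.\tag{3}$$

**Lemma 1.** *Fix $\kappa,\kappa'$ and let $R$ be large. Every $g\in\mathcal G_R$ has a zero in $\mathbb B_{R_0/3}$. If $g,g'\in\mathcal G_R$ have the same modulus on $[0,h]^d$, then on $\mathbb B_{R_0}$ we have $g'=Ug$ or $g'=Ug^*$, with $U$ holomorphic and zero-free.*

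For the analysis only, we add an independent i.i.d. circular Gaussian dither $\zeta$ to $f$ on the fine grid. Let $\vartheta_j=\arg(f+\zeta)(\xi_j)$. Let $A_{j,a}$ be the sum of the principal phase increments of $f+\zeta$ along the edge from $\xi_j$ to $\xi_{j+e_a}$. Then $A\equiv D\vartheta\pmod{2\pi}$, and we define $m=DA/2\pi$.

Appendix B defines $o_j$ from the same samples. The resulting *true labels* have no defects. Let $E_0$ be the set of sites where the true and observed labels differ.

**Lemma 2.** *There are tables, dither variances and constants $\kappa,\kappa',t_0,\sigma_1$ with the following property. For $\sigma\le\sigma_1$ and large $w$, any $k\le\ln^2N$ sites with pairwise distances in $[t_0,\ln^{20}N]$ all lie in $E_0$ with probability at most $(10^5t_0)^{-dk}$. Moreover, $\limsup_w\mathbb P(f\notin\mathcal G_R)\le R^{-2}$ for every large $R$.*

From now on $\sigma\le\sigma_1$, and all constants are uniform in $\sigma$.

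Let $J=\lceil2/\alpha\rceil+2$. A field $F$ is *local of size $B$* if

- $F_j$ is a fixed function of the values of $f,I,\zeta,\zeta^I$ at $\xi_j+\gamma$, for at most $B$ offsets $\gamma$;
- this function is bounded by $B$; and
- its average over the dithers has partial derivatives of order at most $J$ bounded by $B$.

For a bounded measurable function of $f+\zeta$ and $I+\zeta^I$, the derivative condition holds automatically up to a constant factor. This is the purpose of the dithers.

**Lemma 3.** *There are sign fields $\omega^k$ and integer 1-forms $\beta^k$, for $0\le k\le k_*$, with $\omega^0=o$ and $\beta^0=0$, such that:*

*(a) $\omega^{k+1}$ and $\beta^{k+1}$ are local of size $e^{C(k+1)^2}$. At a given site they differ from $\omega^k$ and $\beta^k$ with probability at most $Ct_k^de^{-2^k}$.*

*(b) Put $(\omega,\beta)=(\omega^{k_*},\beta^{k_*})$. W.h.p. the repair step outputs $\tau=\omega\omega$ and $\mu=\omega(m+D\beta)$.*

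*(c) With the observed labels fixed, rotating $f+\zeta$ by a constant phase leaves $\omega^k$ and $\beta^k$ unchanged. Conjugating it changes their signs.*

The next lemma substitutes for independence of the errors, which is unavailable: a sparse $f$ has far fewer than $N$ degrees of freedom.

**Lemma 4.** *Let $F$ be local of size $B\ge2$.*

*(a) Given $x$, each $\hat F(q)$ is sub-Gaussian about its conditional mean, with variance proxy $B^C/N$.*

*(b) For $q\ne0$, $\mathbb E|\hat F(q)|^2\le B^C/N$.*

*(c) If the function defining $F$ does not depend on $w$, then $\operatorname{Var}\hat F(0)\to0$.*

Let $g_\infty$ be the circular Gaussian entire function with covariance $\int e^{i(z-\bar z')\cdot p}\rho(p)\,dp$. By the central limit theorem and Cauchy's estimates, $f\to g_\infty$ in law, locally uniformly.

**Lemma 5.** *Let $\Phi$ be a bounded continuous function of finitely many values of $g_\infty$ at real points. Suppose that $\Phi$ is invariant under constant phase rotation and under conjugation. Then $\Phi$ is an $L^2$ limit of trigonometric polynomials in finitely many values of $|g_\infty|^2$ at real points.*

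These lemmas fit together as follows. By Lemma 3, the algorithm knows the phase of $f$ up to the *spin wave* $\Delta^{-1}D^*(A+2\pi\beta)$. By Lemma 4, the low frequencies of the spin wave have variance at most $C\int|k|^{-2}dk$, taken over a small ball. For $d\ge3$ this is small. The remaining high frequencies are local, and Lemma 5 recovers them.

### C. Scope of the results

The proofs use the uniform phases of the entries and the randomness of the noise. They do not cover nonnegative signals or adversarial noise.

For $\theta<1/4$, the thresholding scheme of [1] tolerates more noise than Theorem 2. Theorem 3 concerns a dense object with a tapered edge, and leaves open sparse or sharp-edged objects in two dimensions.

## IV. Conclusion

In three or more dimensions, Fourier phase retrieval of a random object has a positive noise threshold. Below it, recovery takes nearly linear time, and the support of a sparse object is found exactly for every $\theta<1$. In two dimensions the general statement fails. Finding explicit tables, and with them a numerical value for the threshold, remains open.

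## Appendix: Proofs

### A. Proof of Lemma 1

Since $\rho$ is bounded below near $0$ and has Gaussian tails, there is $c_0>0$ with
$$ce^{2c_0|\eta|}\le\varsigma(\eta)\le Ce^{C|\eta|^2}.$$
For $t\le R$ put $G=g\exp(c_0\,z\cdot z/t)$, where $z\cdot z=\sum_a z_a^2$. On $\mathbb B_t$,
$$\varsigma(\operatorname{Im}z)\,|e^{c_0z\cdot z/t}|\ge ce^{c_0|z|^2/t}.$$
By (3), $|G|+|\nabla G|\ge cR^{-\kappa'}e^{c_0t/4}$ on the shell $t/2\le|z|\le t$.

Take $(t,\mathbb B)$ to be either $(R_0/3,\mathbb B_1)$ or $(R,\mathbb B_{R_0})$. In both cases, for large $R$, the lower bound on the shell exceeds $20\sup_{\mathbb B}|G|$.

Multiply $G$ by $e^{b\cdot z}$ for a small generic $b$. By Sard's theorem, the critical points of $\ln|G|$ are now nondegenerate. They have index $d$, because $\ln|G|$ is pluriharmonic. They do not accumulate at the zero set $Z$, where $\nabla G\neq0$.

Run the downward gradient flow of $|G|^2$ from a point of $\mathbb B$. While the trajectory is in the shell, $|G|$ decreases at rate at least $9\sup_{\mathbb B}|G|$ per unit length. The trajectory therefore cannot cross the shell. It converges either to one of finitely many saddles or to a point of $Z\cap\mathbb B_t$. In the second case the limit depends continuously on the starting point, because $|\nabla G|$ is bounded below near $Z$.

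The stable manifolds of the saddles have real codimension $d\ge2$, so their complement in $\mathbb B$ is nonempty and connected. The first choice of $(t,\mathbb B)$ now gives a zero in $\mathbb B_{R_0/3}$. The second shows that $Z\cap\mathbb B_{R_0}$ lies in a single component of the complex manifold $Z\cap\mathbb B_R$.

Suppose that $|g|=|g'|$ on the cube. Then $gg^*=g'g'^*$ identically, so one of $g',g'^*$ vanishes on that component. Call it $g''$. On $\mathbb B_{R_0}$ we have $Z(g)\subseteq Z(g'')$.

By symmetry, $Z(g'')\subseteq Z(g)$ or $Z(g'')\subseteq Z(g^*)$. In the latter case $Z(g)\subseteq Z(g^*)$, and conjugation gives equality. In either case $Z(g'')=Z(g)$. Both functions vanish to first order, so their quotient is holomorphic and zero-free. ∎

### B. Proof of Lemma 2

*Step 1: the tables.* Let $b$ range over $0,he_1,\dots,he_d$. Each translate $g(\cdot+b)$ with $g\in\mathcal G_R$ has a nonreal zero in $\mathbb B_{R_0/2}$, since $2d-2>d$. By Hurwitz's theorem and compactness, there are finitely many closed discs in $\mathbb B_{R_0/2}\setminus\mathbb R^d$, each lying in a complex line, such that every translate has a zero on one of them. We require

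(i) $|g(z+b)|+|g(\bar z+b)|\ge\varepsilon_1$ for $z$ in these discs.

Cover the discs by smaller discs in the same lines, of radius $c\varepsilon_1$. A small disc that contains one of these zeros of $g(\cdot+b)$ then contains no zero of its conjugate function. We also require

(ii) $|g|\ge\varepsilon_2$ on the edges of $[0,h]^d$, and on the boundary circles of the small discs and their conjugates, translated by each $b$.

Let $\mathcal G\subseteq\mathcal G_R$ be the compact class satisfying (i) and (ii). Order the small discs. Let $o(g)$ be the sign of the first nonzero difference between the numbers of zeros of $g$ and of $g^*$ in a small disc.

The signs $o(g(\cdot+b))$ and the winding numbers of $g$ around the squares at the origin are locally constant on $\mathcal G$. They are unchanged by zero-free factors, and they change sign under $g\mapsto g^*$. By Lemma 1, the label of $g\in\mathcal G$ is thus determined by $|g|$ on $[0,h]^d$.

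By compactness there are a uniform grid $\Gamma\subset[0,h)^d$ and $\delta>0$ such that, for $g\in\mathcal G$:

- the values of $|g|^2$ on $\Gamma$, known to within $2\delta$, determine the label through a finite table;
- the values of $g$ on $\Gamma$, known to within $\delta$, determine $o(g)$, also on $\mathcal G\cup\mathcal G^*$; and
- errors of size $\delta$ do not affect winding numbers computed on the grid.

Extend the second rule to almost all sample vectors $X$, keeping it phase-invariant and odd under conjugation. For example, use $\operatorname{sign}\operatorname{Im}(X_1\bar X_2)$ where the rule is not yet defined. Applied to $f+\zeta$, this defines $o_j$.

Call $j$ *bad* if $f(\xi_j+\cdot)\notin\mathcal G$, or if the noise or a dither exceeds $\delta$ somewhere on $\xi_j+\Gamma$. If $j\in E_0$, some site of $j+\{0,1\}^d$ is bad.

There are six types of badness: failure of either inequality in (3), of (i), of (ii), large noise, and large dither. We assign a bad site to the first type that applies. Among $k$ bad sites, at least $k/6$ share a type.

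It therefore suffices to prove the following, with $t_0=R^{C_0}$ and any prescribed $C_1$: for each type, $k$ sites separated by at least $t_0/2$ are all of that type with probability at most $R^{-C_1k}$. The exponent $C_0$ will not depend on $\kappa$, $\kappa'$ or $C_1$.

*Step 2: tilted densities.* For $|\eta|\le R+3$ let $\rho_\eta=e^{-2\eta\cdot p}\rho/\varsigma(\eta)^2$. Its supremum and half its mass lie in $|p|\le CR$. On a fixed ball about $0$, $\ln\rho_\eta$ is within $CR^2$ of its supremum.

By concavity, $\rho_\eta\ge c\sup\rho_\eta$ on some ball of radius $cR^{-2}$ inside $|p|\le CR$. Consequently
$$cR^{-d}\le\sup\rho_\eta\le CR^{2d}.$$
Also $|\nabla\ln\varsigma|\le CR$, because $\ln\varsigma$ is convex.

*Step 3: the upper bound in (3).* Regard $f/\varsigma$ as an element of $L^2$ of the union of the $k$ balls $\xi_j+\mathbb B_{R+3}$. It is a sum of independent centred vectors. Each has norm at most $N^{-\alpha/3}$, by (A3) and $n=o(w\ln w)$.

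The mean square norm of the sum is at most $kR^C$. By Parseval's identity in $\xi$ and the bound on $\sup\rho_\eta$, every unit linear functional of the sum has variance at most $R^C$. Talagrand's inequality [16, Ch. 12] bounds the norm by $\sqrt k\,R^C$, except with probability $e^{-kR}$.

If the upper bound fails at all $k$ sites, the sub-mean-value inequality on balls of radius $1/R$ makes the norm at least $c\sqrt k\,R^{\kappa-d}$. So a large $\kappa$ suffices.

*Step 4: small-ball bounds.* Let $X\in\mathbb C^{k'}$, with $k'\le Ck$, list values or first derivatives of $f$ in these balls, normalized by $\varsigma$. Suppose that its covariance is at least $\lambda_0$ times the identity.

For a standard complex Gaussian vector $\chi$ and fixed $\varepsilon'>0$,
$$\mathbb Ee^{-|X|^2/\varepsilon'^2}=\mathbb E\prod_v\mathbb E\big[\cos Y_v\mid\chi\big],$$
where $Y_v$ is the contribution of $x_v$ to $2\operatorname{Re}\langle X,\chi\rangle/\varepsilon'$. If $|\chi|\le N^{\alpha/4}$, then $|Y_v|\le1$, and so $0\le\mathbb E[\cos Y_v\mid\chi]\le\exp(-\mathbb E[Y_v^2\mid\chi]/3)$. Integrating in $\chi$ gives
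$$\mathbb P(|X|^2\le k'\varepsilon'^2)\le(C\varepsilon'^2/\lambda_0)^{k'}+e^{-N^c}.\tag{4}$$

To bound the covariance, take a smooth partition of unity $(\varphi_i)$ on $|p|\le CR$, at a scale $cR^{-2}$ smaller than that of Step 2. Put
$$\rho'=\sum_i\Big(\inf_{\operatorname{supp}\varphi_i}\rho\Big)\varphi_i .$$
Then $\rho'\le\rho$, and the derivatives of $\rho'$ of order at most $d+1$ are bounded by $R^C\rho$.

By (A2), the covariance dominates half of the covariance computed with $\rho'$. The latter's Riemann sums may be replaced by integrals, since the number of sites and their distances are polylogarithmic.

Now let $X$ consist of $(f,\nabla f)/\varsigma$ at one point of each ball. The diagonal blocks are at least $R^{-C}$, by Step 2. Integration by parts and Cauchy–Schwarz bound the off-diagonal blocks by $R^C|\xi_i-\xi_j|^{-d-1}$. Hence $\lambda_0\ge R^{-C}$ once $C_0$ is large.

Under the upper bound in (3), the function $(|f|+|\nabla f|)/\varsigma$ is $R^{\kappa+C}$-Lipschitz on each ball of radius $R$. Take a net of $R^{2d(\kappa+\kappa'+C)}$ points in each ball and apply (4) with $k'=(d+1)k$ and $\varepsilon'=2R^{-\kappa'}$. The lower bound in (3) fails at all $k$ sites with probability at most $R^{(2d\kappa+C-2\kappa')k}$. So a large $\kappa'$ suffices.

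The case $k=1$ of Steps 3 and 4 gives the last assertion of the lemma. We now fix $R$.

*Step 5: the other types.* For (i), apply (4) to the pair $(f(z+b),f(\bar z+b))$ at each site. The diagonal blocks are bounded below because the discs avoid $\mathbb R^d$. After discarding all but a fixed fraction of the sites, the off-diagonal blocks are negligible.

A net on the discs has $C\varepsilon_1^{-2}$ points, and (4) gives a factor $C\varepsilon_1^4$ for each retained site. The probability is therefore at most $(C\varepsilon_1)^{ck}$. For (ii), the corresponding factors are $C\varepsilon_2^{-1}$ and $C\varepsilon_2^2$. Choose $\varepsilon_1$ and then $\varepsilon_2$ small. This fixes $\Gamma$ and $\delta$.

For each offset $\gamma$, Parseval's identity shows that the noise values at the points $\xi_j+\gamma$ have a covariance matrix of norm at most $C\sigma^2$. So the noise is large at all $k$ sites with probability at most $(Ce^{-c\delta^2/\sigma^2})^k$. The dithers obey the same bound with their own variances. Choose these variances and $\sigma_1$ small. ∎

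### C. Proof of Lemma 3

Call $j\in E_k$ *isolated* if no point of $E_k$ lies at a distance in $(t_k,t_{k+1}/3]$ from it. Let $E_{k+1}$ be the set of non-isolated points of $E_k$.

A point of $E_k$ is the root of a binary tree with $2^k$ leaves in $E_0$. The leaves lie within $0.34t_k$ of the root, and they are $t_0$-separated by induction. For a given root, the number of possible trees is at most
$$\prod_{i=1}^k t_i^{\,d2^{k-i}}\le(10^4t_0)^{d2^k}.$$
Lemma 2 gives $\mathbb P(j\in E_k)\le e^{-2^k}$. In particular, $E_{k_*}$ is empty w.h.p.

We claim that before stage $k$, the current configuration agrees with a defect-free configuration $\mathcal C_k$ at all sites farther than $t_k$ from $E_k$. For $k=0$, take the true labels.

Being within distance $t_k$ is an equivalence relation on the isolated points, and inequivalent points are more than $33t_k$ apart. Let $j$ be the first point of a class. The discrepancies near $j$ lie within $2t_k$ of it, and all others are farther than $32t_k$.

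If these discrepancies cause any defects, those defects form one of the sets selected at stage $k$. The cube $Q$ then contains the discrepancies, and $\mathcal C_k$ shows that the repair is possible. The repair acts within $9t_k$ of $j$, and no other repair comes within $20t_k$ of $j$.

Define $\mathcal C_{k+1}$ to be the new current configuration within $10t_k$ of each such $j$, and $\mathcal C_k$ elsewhere. It has no defects. All remaining discrepancies lie within $8t_k\le t_{k+1}$ of $E_{k+1}$. This proves the claim.

Suppose inductively that $\mathcal C_k=(\omega^k\omega^k,\ \omega^k(m+D\beta^k))$. Each modified cube is simply connected and has a connected surrounding shell. So $\mathcal C_{k+1}$ has signs $\omega^{k+1}$ that agree with $\omega^k$ outside the modified cubes.

The 2-form $\omega^{k+1}\mu^{k+1}-\omega^k\mu^k$ is closed and is supported in these cubes. Since $2<d$, it equals $D(\beta^{k+1}-\beta^k)$, where we take the linear primitive in each cube.

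These constructions commute with translations and have range $Ct_k$. Each stage increases the largest entry by at most a factor $t_k^C$. Changes occur only within $11t_k$ of $E_k$. This proves (a), and (b) holds whenever $E_{k_*}$ is empty.

The true labels are invariant under rotation and conjugation. The fields $o$ and $m$ are invariant under rotation and odd under conjugation. Linearity of the primitive gives (c). ∎

### D. Proof of Lemma 4

(a) Changing one dither variable changes $\hat F(q)$ by at most $2B^2\ell^{-d}$, and at most $B\ell^d$ dither variables are involved. The average of $\hat F(q)$ over the dithers is $B^C\ell^{-d/2}$-Lipschitz in the noise samples, whose covariance has norm at most $CB$. Bounded differences and Gaussian concentration give (a).

(b) By (a), we may replace $F$ by $\mathbb E[F\mid x]$. This is a function of at most $B$ samples of $f$. Its derivatives of order at most $J$ are bounded by $CB(1+\max|f|)^J$, where the maximum is over those samples.

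Condition on the moduli $|x_v|$. We may assume $\|x\|_2^2\le2s$, which fails with probability at most $e^{-N^c}$. By Khintchine's inequality, all the derivative fields then have second moments at most $B^C$. All these fields are stationary, because a shift of $\Lambda$ only rotates the phases $\phi_v$ of the $x_v$.

Let $S_F(q)$ be the conditional mean of $|\hat F(q)|^2$. Define a measure on $(\mathbb Z/\ell)^d$ by
$$\pi=s^{-1}\sum_v|x_v|^2(\delta_v+\delta_{-v}).$$
By the chain rule, $\partial_{\phi_v}\hat F(q)$ is a sum of at most $2B$ terms of modulus $s^{-1/2}|x_v|\,|\widehat{F'}(q\pm v)|$. Here $F'$ runs over the first Wirtinger derivatives of $F$. The Poincaré inequality for the phases gives
$$S_F(q)\le B^C\mathbf 1_{q=0}+CB\sum_{F'}(\pi*S_{F'})(q).$$
Iterate this $J$ times, and apply Parseval's identity to the derivatives of order $J$. For $q\ne0$ we obtain
$$S_F(q)\le B^C\Big(\sum_{r=1}^{J-1}\pi^{*r}(q)+\max\pi^{*J}\Big).$$

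It remains to average over the moduli. By (A2), $\mathbb E\pi(q)\le C/N$ for every $q$.

Expand $\pi^{*r}(q)$ over signed $r$-tuples of pixels, and group equal pixels. By (A3), a group at $v$ has expected weight at most $\mathbb E|x_v|^2/s$. Since $q\ne0$, some group has a nonzero net coefficient. Given the other groups, its pixel is confined to at most $r^d$ residue classes. Hence $\mathbb E\pi^{*r}(q)\le C/N$.

Let $\check\pi(j)=\sum_q\pi(q)e^{2\pi ij\cdot q/\ell}$. Then $\max\pi^{*J}\le\ell^{-d}\sum_j|\check\pi(j)|^J$. Parseval's identity gives $\sum_j|\mathbb E\check\pi(j)|^2\le C$. Bernstein's inequality gives
$$\mathbb E|\check\pi(j)-\mathbb E\check\pi(j)|^J\le CN^{-\alpha J/2}\le C/N .$$
Thus $\mathbb E\max\pi^{*J}\le C/N$, which proves (b).

(c) Again replace $F$ by $\mathbb E[F\mid x]$. As $w$ and $\sigma$ vary, its defining functions are uniformly bounded and locally equicontinuous. The samples of $f$ converge in law to those of $g_\infty$, whose covariance tends to zero at infinity. Therefore $\limsup_w|\operatorname{Cov}(F_0,F_j)|\to0$ as $|j|\to\infty$.

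The average of $F$ over a large fixed cube thus has small variance. Since $\hat F(0)$ is an average of translates of that cube average, (c) follows. ∎

### E. Proof of Lemma 5

The class $\mathcal G_R$ is closed. By Lemma 2 and the Borel–Cantelli lemma, almost surely $g_\infty\in\mathcal G_R$ for all large integers $R$.

The field is ergodic, since its spectral measure has no atoms. So almost surely the averages of $|g|^2$, $|g|^4$, $|\nabla g|^2$ and $\operatorname{Im}(\bar g\nabla g)$ over large real balls converge to their means. The first mean is $1$, and the last is $\int p\rho(p)\,dp=0$.

Suppose that two samples $g,g'$ with these properties have the same modulus on $\mathbb R^d$. By Lemma 1, after replacing $g$ by $g^*$ if necessary, $g'=e^{iP}g$ with $P$ entire. Both samples have order at most two. Hadamard's theorem on complex lines shows that $P$ is a polynomial of degree at most two, and it is real on $\mathbb R^d$.

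On $\mathbb R^d$ we have $|\nabla P||g|\le|\nabla g|+|\nabla g'|$. If $\nabla P$ were not constant, $|\nabla P|$ would exceed any given bound on all but a vanishing fraction of a large ball. By the bound on the averages of $|g|^4$, that fraction carries a vanishing share of $|g|^2$. The averages of $|\nabla P|^2|g|^2$ would then diverge, which is impossible.

So $\nabla P$ is constant. The identity
$$\operatorname{Im}(\bar g'\nabla g')=\operatorname{Im}(\bar g\nabla g)+|g|^2\nabla P$$
forces it to be zero.

It follows that two conditionally independent copies of $g_\infty$, given $|g_\infty|^2$ on $\mathbb Q^d$, have the same value of $\Phi$. Hence $\Phi$ is a measurable function of these intensities. Martingale convergence and the density of trigonometric polynomials in $L^2$ of a probability measure finish the proof. ∎

### F. Proof of Theorem 1

Choose $K$ so that $\rho$ has mass at most $\varepsilon^2$ outside $[-K/10,K/10]^d$, and fix the tables of Lemma 2. We prove the theorem with $C\varepsilon$ in place of $\varepsilon$, where $C$ is absolute.

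*Step 1: what the algorithm knows.* Put
$$A^k=A+2\pi\beta^k,\qquad \psi=\Delta^{-1}D^*A^{k_*},\qquad \Theta=e^{i(\vartheta-\psi)}.$$
The Hodge decomposition reads
$$A^{k_*}=D\psi+2\pi D^*\Delta^{-1}(m+D\beta)+\text{constant}.$$
Also $A^{k_*}\equiv D\vartheta\pmod{2\pi}$. Compare this with (1) and Lemma 3(b). W.h.p. there is a sign $\iota$ such that
$$\hat\omega=\iota\,\omega,\qquad \hat\Theta=\chi\,[\Theta]^{\iota},\tag{5}$$
where $\chi$ is a unimodular multiple of a character of $\Lambda$.

*Step 2: the spin wave is nearly local.* Let $P_t(\Delta)=(1-(1-\Delta/4d)^t)\Delta^{-1}$, a polynomial of degree less than $t$. The operator $(\Delta^{-1}-P_t(\Delta))D^*$ annihilates constants. For $q\neq0$, its multiplier has squared norm at most
$$W_t(q)=C|q/\ell|^{-2}e^{-ct|q/\ell|^2}.$$
Since $d\ge3$,
$$\Big(\ell^{-d}\sum_{q\ne0}W_t(q)^{5/4}\Big)^{4/5}\le Ct^{-1/5}.$$
For a local 1-form $F$ of size $B$, Hölder's inequality and Lemma 4(b) therefore give
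$$\mathbb E\big|((\Delta^{-1}-P_t(\Delta))D^*F)_j\big|^2\le B^C\,(\mathbb E|F_0|^2)^{1/5}\,t^{-1/5}.$$
Without the factor $t^{-1/5}$, the same bound holds for $\Delta^{-1}D^*F$ and for $P_t(\Delta)D^*F$.

Apply these bounds to $A$ and to each increment $\beta^{i+1}-\beta^i$. By Lemma 3(a), the $i$-th increment contributes at most $Ce^{Ci^2-2^i/10}$ in $L^2$. Hence the local field $\Theta^{t,k}=\exp i(\vartheta-P_t(\Delta)D^*A^k)$ satisfies
$$\|\Theta_j-\Theta_j^{t,k}\|_{L^2}+\|\omega_j-\omega^k_j\|_{L^2}\le Ct^{-1/10}+C2^{-k}\mathbf 1_{k<k_*}.\tag{6}$$

*Step 3: removing the auxiliary dither.* Given $\varepsilon'>0$, fix $t$ and $k$ so that the right side of (6) is at most $\varepsilon'$. Let $\mathcal F$ be the $\sigma$-field generated by $x$, $e$ and $\zeta^I$. Replace $\zeta$ by an independent copy, and mark the resulting fields with primes.

The algorithm does not use $\zeta$. By (5), w.h.p. $\omega\omega'$ is a constant sign. If that sign is $+1$, then $\Theta\bar\Theta'$ has a Fourier coefficient of modulus one.

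Given $\mathcal F$, the fields $\omega^k\omega'^k$ and $\Theta^{t,k}\overline{\Theta'^{t,k}}$ have the nonnegative means
$$\mathbb E[\omega_j^k\mid\mathcal F]^2\qquad\text{and}\qquad|\mathbb E[\Theta_j^{t,k}\mid\mathcal F]|^2 .$$
By bounded differences, w.h.p. all their Fourier coefficients lie within $o(1)$ of those of their conditional means.

The average of the first field is therefore at least $-o(1)$. So $\omega\omega'=1$ outside an event of probability $O(\varepsilon')$. No Fourier coefficient of a nonnegative function exceeds its average in modulus, so also
$$\mathbb E\,|\mathbb E[\Theta_j^{t,k}\mid\mathcal F]|^2\ge1-O(\varepsilon').$$
Thus $\omega^k_j$ and $\Theta_j^{t,k}$ both have mean conditional variance $O(\varepsilon')$.

*Step 4: the local correction.* Let $f^\flat$ be a smooth radial truncation of $f$, and put
$$\Xi_j^0=\mathbb E\Big[\big[f^\flat(\xi_j)\overline{\Theta_j^{t,k}}\big]^{\omega^k_j}\,\Big|\,\mathcal F\Big].$$
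Since $\mathbb E|f|^4\le C$, we can choose the truncation and then $\varepsilon'$ so that, by Step 3,
$$\big\|\Xi_j^0-[f(\xi_j)\bar\Theta_j]^{\omega_j}\big\|_{L^2}\le\varepsilon/2 .$$

Fix one of the finitely many patterns of observed labels near $j$. For this pattern, $\Xi_j^0$ is a bounded continuous function of finitely many samples of $f$, and the function does not depend on $w$. By Lemma 3(c) and the symmetry of $\zeta$, it is invariant under rotation and conjugation.

Lemma 5 approximates each of these finitely many functions by a trigonometric polynomial in intensities. These polynomials form the list in Section II-D. They are bounded and Lipschitz, $f\to g_\infty$ in law, and $\|I-|f|^2\|_{L^2}\le\sigma$. So for a small $\sigma_0\le\sigma_1$ and large $w$, we have $\|\Xi_j-\Xi_j^0\|_{L^2}\le\varepsilon/2$.

Hence $F_j=[\Xi_j]^{\omega_j}\Theta_j$ satisfies $\mathbb E|F_j-f(\xi_j)|^2\le\varepsilon^2$.

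*Step 5: conclusion.* By (6) and truncation, $|F_j-f(\xi_j)|^2$ can be approximated arbitrarily well in $L^1$ by a fixed local field. By Lemma 4(c), its average over $\Lambda$ is w.h.p. at most $2\varepsilon^2$.

Let $Q_0$ be the cube of radius $\ell/10$ about the origin. The folded energy of $x$ outside $Q_0$ is a sum of independent terms, one for each residue class, and each term is $o(s)$ uniformly. It is therefore w.h.p. at most $2\varepsilon^2s$. So $\sqrt s\,\hat F$ lies within $C\varepsilon\sqrt s$ of $x\mathbf 1_{Q_0}$.

By (5), $\tilde f=\chi[F]^\iota$. Its transform differs from $\hat F$ by a cyclic shift, a constant phase and possibly a conjugate reflection. The cube selected by the algorithm must meet the image of $Q_0$, so the selected fundamental domain contains that image without wrapping. This gives $\operatorname{dist}(\tilde x,x)\le C\varepsilon\|x\|_2$. ∎

### G. Proof of Theorem 2

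Let $V=\operatorname{supp}x$ and $\lambda=1+s^2/N$. Note that $\lambda/s\le N^{-c}$. Write $\|\cdot\|_{\mathcal F}$ for the supremum of the Fourier transform.

W.h.p. $\|x\|_2^2\sim s$ and $|V|\le Cs$. Also w.h.p., every $u\ne0$ is a difference of two points of $V$ in at most $N^{o(1)}\lambda$ ways. This follows from Chernoff's bound after splitting the pairs $\{v,v+u\}$ into two families of disjoint pairs.

Condition on such moduli. The remaining randomness consists of the phases and the standardized noise, and $\nabla$ denotes differentiation in these variables. Write $X\prec Y$ if $\|X\|_{L^k}\le N^{o(1)}Y$ for every fixed $k$. Such bounds pass to maxima over polynomially many variables.

Khintchine's inequality and hypercontractivity give
$$\|x\|_{\mathcal F}\prec\sqrt s,\qquad\|y'\|_{\mathcal F}\prec s,\qquad\|y'\|_\infty\prec\sqrt\lambda .\tag{7}$$
We use the $L^k$ Poincaré inequality in the following form: for a vector-valued $G$, if $\|\nabla G\|_{HS}\prec Y$, then $|G-\mathbb EG|\prec Y$.

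Call a smooth random vector $r$, supported in a fixed cube of side $w^{1+o(1)}$, *$B$-stable* if:

- $r$ and its Jacobian vanish outside a random set $S$ of $O(s)$ pixels;
- $\|\nabla r\|_{\rm op}\prec B$; and
- for each $\phi$ and each character $\chi$ modulo $\ell$, the substitution $x_v\mapsto e^{i\phi}\chi(v)x_v$, $e_u\mapsto\chi(u)e_u$ sends $r_q$ to $e^{i\phi}\chi(q)r_q$.

The last condition gives $\mathbb Er=0$. Hence $\|r\|_\infty\prec B$ and $\|r\|_{\mathcal F}\prec B\sqrt s$.

**Lemma 6.** *Let $r$ be $B$-stable with $B\ge1$. For $k\in\mathbb Z^d$ put $b_k=s^{-1}\sum_vr_{v+k\ell}\bar x_v$. Then*
$$\Big\|y'*r/s-\sum_kb_k\,x_{\cdot-k\ell}\Big\|_\infty\prec B\sqrt{\lambda/s}.$$
*Moreover, $\mathbf 1_V(y'*r)/s$ is $B$-stable.*

*Proof.* Only $N^{o(1)}$ of the $b_k$ can be nonzero, and Poincaré gives $|b_k-\mathbb Eb_k|\prec B/\sqrt s$. It is therefore enough to bound
$$Z=(y'*r)_u-s\sum_k(\mathbb Eb_k)\,x_{u-k\ell}.$$
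This variable has mean zero by phase symmetry.

The parts of $\nabla Z$ that come from differentiating $r$ and the noise are $\prec B\sqrt{s\lambda}$. This follows from (7), from $|S|=O(s)$, and from the bound $C\sqrt\lambda$ on the standard deviation of $e_u$.

The remaining part has coordinates $ix_vG_v-i\bar x_vG'_v$ for $v\in V$, where
$$G_v=\sum_{q\ne u}r_q\bar x_{q+v-u}-s\sum_k(\mathbb Eb_k)\mathbf 1_{v=u-k\ell},\qquad G_v'=\sum_{q\ne u}r_qx_{v+u-q}.$$
By symmetry, $\mathbb EG'=0$, and $\mathbb EG_v=0$ unless $v\equiv u\pmod\ell$. In the latter case $\mathbb EG_v=-\mathbb E\,r_u\bar x_v$, which is at most $N^{o(1)}B$ in modulus.

Finally, $\|\nabla G\|_{HS}^2+\|\nabla G'\|_{HS}^2$ is at most $C(\|\nabla r\|_{\rm op}+\|r\|_\infty)^2$ times
$$\sum_{q\in S\setminus\{u\}}\#\{v\in V:\ v+q-u\in V\}\le N^{o(1)}s\lambda .$$
Two applications of Poincaré give $Z\prec B\sqrt{s\lambda}$.

For the last assertion, $\|\nabla y'\|_{\rm op}\prec\sqrt s$ by (7). Hence
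$$\|\nabla(y'*r)\|_{\rm op}\le\|y'\|_{\mathcal F}\|\nabla r\|_{\rm op}+\|r\|_{\mathcal F}\|\nabla y'\|_{\rm op}\prec Bs .$$
The support and symmetry conditions are immediate. ∎

**Lemma 7.** *Let $Y$ be the matrix of convolution by $y'$, on a fixed cube of side $w^{1+o(1)}$ containing $\mathcal W$. For each $\delta>0$ there is $\delta'>0$ such that, w.h.p., for all $T$ with $|T|\le sN^{-\delta}$, the principal submatrix of $Y-xx^*$ on $V\cup T$ has norm at most $sN^{-\delta'}$.*

*Proof.* In this proof we do not condition on the moduli. We use the following published estimates, after embedding the cube in a large cyclic group.

1. The unit vectors with at most $k$ nonzero entries have Dudley integral at most $C\sqrt k\ln^2N$ in the norm $\|\cdot\|_{\mathcal F}$ [17, §4].
2. Let $\mathcal A$ be a symmetric set of matrices with Frobenius radius $d_F$ and with Dudley integral $\gamma$ in operator norm. For a Rademacher vector $\epsilon$ [17, Thm. 1.4],
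$$\mathbb E\sup_{A\in\mathcal A}\big|\|A\epsilon\|^2-\mathbb E\|A\epsilon\|^2\big|\le C\gamma(d_F+\gamma).$$
3. Let $\|A\|_*$ be the largest operator norm of a submatrix formed by $k$ columns. If $P$ keeps the rows of $A$ independently, with probabilities at most $p$, then symmetrization and [18, Lemma 3.6] give
$$\mathbb E\|PA\|_*^2\le 2p\|A\|^2+Ck\max|A_{uq}|^2\ln^4N .$$

*The noise.* On unit vectors $g$, the Gaussian process $\langle e*g,g\rangle$ has increments of standard deviation at most $C\sqrt\lambda\,\|g-g'\|_{\mathcal F}$. By (1) in the list, its supremum over $O(s)$-sparse $g$ has mean at most $N^{o(1)}\sqrt{\lambda s}$.

*The block $T\times T$.* The noiseless part of $\langle Yg,g\rangle$ is $\|x*g\|^2-\|x\|^2\|g\|^2$. Insert independent random signs into $x$, which preserves its law, and apply the first two estimates. The supremum over $sN^{-\delta}$-sparse unit vectors has mean at most $sN^{-\delta/2+o(1)}$.

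*The rows in $V$.* The noiseless entry in position $(u,q)$ is the sum of $\mathbf 1_{u\in V}\,x_v\bar x_{v'}$ over $v-v'=u-q$ with $v\ne v'$.

The terms with $v=u$ give $xx^*$, up to a bounded diagonal matrix. The terms with $v'=u$ give the entries $\bar x_ux_{2u-q}$, a matrix of norm at most $C\|x\|_{\mathcal F}+C$.

The other terms involve three distinct independent variables. By decoupling [19, Thm. 3.1.1], up to a constant factor in the expected norm, these may be taken from three independent copies of $x$. Restoring the terms with $v=u$ or $v'=u$ then costs at most $N^{o(1)}\sqrt{\lambda s}$ in expected norm.

The resulting matrix is $PA$. Here $A$ is convolution by a cross-correlation with its zero lag deleted, and $P$ is an independent row selector with $p\le Cs/N$. As in (7), $\|A\|\prec s$ and $\max|A_{uq}|\prec\sqrt\lambda$. The third estimate, with $k=Cs$, bounds the expected norm $\|PA\|_*$ by $N^{o(1)}\sqrt{\lambda s}$.

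Hermitian symmetry covers the columns in $V$, and Markov's inequality completes the proof. ∎

We now prove the theorem. Apply Theorem 1 with $\varepsilon$ small in terms of $a_-$ and $a_+$. The iteration (2) commutes with the trivial ambiguities. We may therefore assume that
$$\tilde r^0=\mathbf 1_Q\,\mathcal T(\sqrt s\,\hat F),$$
where $F$ is as in Appendix F and $Q\supseteq Q_0$ is a fundamental domain. The bounds below hold simultaneously for all such $Q$, since there are only polynomially many.

*Step 1: a stable comparison vector.* Take $t=\lceil N^{\delta}\rceil$ with $\delta$ small, and put
$$F^t=[\Xi]^{\omega}\,\Theta^{t,k_*},\qquad r^0=\mathbf 1_Q\,\mathcal T\big(\sqrt s\,\mathbb E[\hat F^t\mid x]\big).$$
The field $F^t$ is bounded by a constant and is local of size $N^{C\delta}$.

The vector $r^0$ is $N^{C\delta}$-stable. The support bound follows from Parseval's identity. The Jacobian bound follows from the chain rule and Parseval's identity, since $N^{o(1)}$ pixels fold into each class. The symmetry follows from stationarity and Lemma 3(c).

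By (6), w.h.p. $\|\hat F-\hat F^t\|_2\le N^{-\delta/20}$. By Lemma 4(a), w.h.p.
$$\|\hat F^t-\mathbb E[\hat F^t\mid x]\|_\infty\le N^{C\delta-1/2}.$$
After applying $\mathcal T$, only $O(s)$ entries of either vector remain. Since $\theta<1$, for small $\delta$ there is $\delta_1>0$ with
$$\|\tilde r^0-r^0\|_2\le\sqrt s\,N^{-\delta_1}.\tag{8}$$

*Step 2: the comparison iteration.* Put $z^i=y'*r^i/s$ and $r^{i+1}=\mathbf 1_Vz^i$. By Lemma 6, each $r^i$ is $N^{C\delta}$-stable, and the error term in that lemma is $o(1)$ when $\delta$ is small.

For $r^0$ we have $b_0=1+O(\varepsilon)$, because $\|r^0-x\|_2\le C\varepsilon\sqrt s$. Since $r^0$ is bounded and supported in $Q$,
$$\sum_{k\ne0}|b_k|\le C|V\setminus Q_0|/s\le C\varepsilon^2 .$$
Thus $\|z^0-x\|_\infty\le C\varepsilon$.

For $i\ge1$ the vector $r^i$ is supported on $V$, so $\sum_{k\ne0}|b_k|\le N^{o(1)}\lambda/s$. It follows that there is one scalar $b=1+O(\varepsilon)$ such that $\|z^i-bx\|_\infty=o(1)$ for each fixed $i\ge1$. In particular, $\|z^i-x\|_\infty\le a_-/5$ for each fixed $i\ge0$.

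*Step 3: contraction.* Write $\tilde r^i=\gamma_ir^i+g^i$ with $g^i\perp x$. This decomposition is uniformly bounded, because $r^i$ is close to $x$. By (8), $\gamma_0=1+o(1)$ and $\|g^0\|_2\le C\sqrt sN^{-\delta_1}$.

Suppose that the same two bounds hold at round $i$. We have
$$y'*\tilde r^i/s=\gamma_iz^i+Yg^i/s .$$
Let $T_{i+1}=\operatorname{supp}\tilde r^{i+1}\setminus V$. At each pixel of $T_{i+1}$ we must have $|Yg^i/s|\ge a_-/4$. By (7), $|T_{i+1}|\le sN^{-2\delta_1+o(1)}$. Checking the threshold on $V$ and off $V$ separately gives
$$\|\tilde r^{i+1}-\gamma_ir^{i+1}\|_2\le C\,\|\mathbf 1_{V\cup T_{i+1}}Yg^i\|_2/s .\tag{9}$$

For $i=0$, bound the right side of (9) by (7). This gives $\|g^1\|_2\le\sqrt sN^{-\delta_1+o(1)}$, and an extra factor $N^{o(1)}$ does not affect the argument above.

For $i\ge1$, the vector $g^i$ is supported on $V\cup T_i$ and is orthogonal to $x$. Lemma 7, applied with $T=T_i\cup T_{i+1}$, bounds the right side of (9) by $CN^{-\delta'}\|g^i\|_2$. Hence
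$$\|g^{i+1}\|_2\le CN^{-\delta'}\|g^i\|_2,\qquad \gamma_{i+1}=\gamma_i+o(1).$$

After a bounded number of rounds, $\|g^i\|_2=o(1)$. Every nonzero entry of $\tilde r^i$ has modulus at least $a_-/2$, so the support of $\tilde r^i$ is exactly $V$. Its entries are $bx_v+o(1)$, and rescaling to norm $\sqrt s$ completes the proof. ∎

### H. Proof of Theorem 3

On the torus $\mathbb R^2/2\pi w\mathbb Z^2$ we can write $f=k*W$, where $W$ is complex white noise and
$$k(\xi)=(2\pi N)^{-1}\sum_v\sqrt{\rho(v/w)}\,e^{i\xi\cdot v/w}.$$
Since $\sqrt\rho$ is Lipschitz, Parseval's identity gives $\int(1+|\xi|^2)|k(\xi)|^2d\xi\le C$.

Choose $\xi_1,\xi_2,\xi_3$ independently and uniformly, and put $\xi_4=\xi_1+\xi_2-\xi_3$. Let $\psi$ equal $\pi$ within distance $w^{1/4}$ of $\xi_1$ and $0$ beyond distance $w^{1/2}$, interpolated logarithmically in between. Then
$$\int|\nabla\psi|^2\le C/\ln w .$$
This is where $d=2$ is used.

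Given the four points, $f'=k*(e^{i\psi}W)$ has the same law as $f$. The function $\mathcal D(\xi)=\mathbb E|f'(\xi)-e^{i\psi(\xi)}f(\xi)|^2$ satisfies
$$\mathcal D(\xi)\le\int|k(u)|^2|\psi(\xi-u)-\psi(\xi)|^2du .$$
Integrating gives $\int\mathcal D\le C/\ln w$. Also $\mathcal D(\xi_i)\to0$ in probability for each $i$, because w.h.p. $\psi$ is constant within distance $w^{1/4}$ of each $\xi_i$.

Given $W$ and the four points, the relative entropy between the two noisy data sets is at most
$$C\sigma^{-2}\int(|f|^2-|f'|^2)^2 .$$
Here we used $M\le CN$. By the equivalence of Gaussian moments, the expectation of this bound is at most $C\sigma^{-2}\int\mathcal D$, which tends to zero. We can therefore couple the two experiments so that their data coincide w.h.p.

Consider the statistic
$$\mathcal P(f)=\operatorname{Re}\big(f(\xi_1)f(\xi_2)\overline{f(\xi_3)f(\xi_4)}\big).$$
It is invariant under the trivial ambiguities. The four values converge in law to independent complex Gaussians, so its limit law has no atom at zero. Moreover, $\mathcal P(f')=-\mathcal P(f)+o(1)$ in probability.

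Suppose that an estimator has relative error at most $\varepsilon_0$ w.h.p. Each $\xi_i$ is uniform and is independent of the signal and data within each experiment. By Parseval's identity and Markov's inequality, a small absolute $\varepsilon_0$ lets the estimator predict the sign of $\mathcal P$ with probability at least $0.9$ in each experiment.

But w.h.p. the two experiments have the same data and opposite signs of $\mathcal P$. This is a contradiction. ∎
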